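# Online Search with Predictions beyond a Single Budget: Pointwise-optimal Algorithms and their Applications in Energy Storage

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online trading with untrusted predictions when trades are limited by storage, liquidity, or any polymatroid. For a single budget of $k$ units, Lee, Sun, Hajiesmaili and Lui determined the optimal deterministic trade-off between consistency and robustness. We strengthen their theorem in three ways. First, one algorithm attains the better trade-off of one-way trading under every polymatroid constraint, for both selling and buying. It is deterministic for divisible goods and randomized for whole units. It competes with arbitrary advice, and its guarantee degrades linearly in the part of the optimum that the advice misses. Second, for $k$-search we determine the optimal consistency at each predicted price, with and without randomization. For deterministic algorithms it is strictly below the earlier bound at every prediction except the extreme one. Third, we obtain the exact trade-off for trading with an inventory, with no assumption on demand, and with conversion losses, usage costs and rate limits. The analysis of losses and usage costs was left open in the earlier work.

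## 1 Introduction

A consumer with a battery can buy electricity when it is cheap and use it when it is expensive, but must act before future prices are known. The simplest model of this decision is $k$-search, in which $k$ units are sold or bought along a price sequence. Real trading has more constraints. Demand arrives over time, only a limited amount can be traded at each price, and stored energy is partly lost.

Without predictions, optimal competitive ratios are known for one-way trading, which is the divisible version of search [2], for $k$-search [3], and for lossless inventories of divisible goods [4]. Learning-augmented algorithms [5, 6] seek a small ratio when a prediction is right (consistency) and a bounded ratio when it is wrong (robustness). Sun et al. [7] found the optimal trade-off for 1-max search and one-way trading. Lee et al. [1] found it for deterministic $k$-max and $k$-min search. They extended it to lossless inventories under an assumption on the demand that arrives while their algorithm's inventory is empty.

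The trade-off in [1] is tight for a single budget and the least favorable prediction. This paper asks what is optimal at the other predictions, and whether richer constraints make the trade-off worse.

### 1.1 Contributions

**An optimal algorithm for all polymatroids.** Theorem 3.2 attains the one-way trading trade-off under any constraint for which greedy selection maximizes the traded quantity. One inequality gives robustness, consistency against arbitrary advice, and linear degradation between the two.

The closest result is that of Lechowicz et al. [8], who attain the optimal buying trade-off against decision advice for a single demand constraint, with switching costs. For general packing constraints, Grigorescu et al. [12] match the advice and a robust algorithm up to constant factors. We know of no earlier exact trade-off for polymatroids. We borrow the view of fractional trading as a random threshold from [2], and the pairing of a random threshold with greedy selection from [15]. The form of our error bound follows the discrete smoothness of [16]. The new ingredient is a rule for how far each threshold bends toward the advice.

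**Optimal consistency at every prediction.** Theorem 3.5 gives the best deterministic consistency for every $k$, robustness and predicted price. It implies the main theorems of [1] (Theorems 3.3 and 3.7 there) and strictly improves their bound at all but one prediction.

Prediction-specific optimality was studied by Li et al. [11], who settle 1-max search, and by Balseiro et al. [18] for revenue management. For one-way trading, Angelopoulos et al. [9] give a feasibility test for step-shaped error profiles. They also show that Pareto-optimal algorithms are brittle under errors in a predicted *price*; see [10] for the contrasting case $k=1$. Our linear bound concerns errors in predicted *decisions*, so it does not conflict with their result.

**Applications to energy storage.** Theorem 4.2 gives the exact trade-off with an inventory, without the demand assumption of [1]. Theorem 4.3 approaches it deterministically with whole units, and beats the ratios of [1] when the inventory is large. Theorem 4.4 solves the model with losses and usage costs from [1, Section 4.3]. Recent work on other energy models gives robustness certificates [13] or order-optimal trade-offs [14].

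## 2 Problem Statement

### 2.1 Online search under constraints

Offers $e=1,\dots,n$ arrive in order, with prices $p_e\in[1,\theta]$ after scaling. On seeing offer $e$, the algorithm irrevocably trades a quantity $y_e\ge0$. The vector $y$ must lie in a compact, convex, down-closed set $Q\subseteq\mathbb R_+^n$. The algorithm needs to know $Q$ only on the offers seen so far. Write $|y|=\sum_e y_e$.

For caps $c\in[0,\infty]^n$, the online rule $\mathrm{Greedy}(c)$ takes from each offer $e$ the largest feasible quantity not exceeding $c_e$. We assume that

$$|\mathrm{Greedy}(c)|\ge |o|\qquad\text{for all } c \text{ and all } o\in Q\text{ with }o\le c. \tag{G}$$

Every polymatroid satisfies (G), because all its maximal vectors below $c$ have the same sum [17]. For an integral polymatroid and integral caps, Greedy trades whole units.

A total of $K\ge\max_{y\in Q}|y|$ units must be traded, and any remainder is settled at the worst price. The *gain* of an offer is $w_e=p_e-1$ when selling and $w_e=\theta-p_e$ when buying. It lies in $[0,W]$, where $W=\theta-1$. Revenue is then $K+w\cdot y$, and cost is $\theta K-w\cdot y$.

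The $k$-search problem has $Q=\{y\ge 0:|y|\le k\}$ and $K=k$. Its compulsory trade at the last price is at least as good as our settlement.

To treat selling and buying together, put

$$\ell_\alpha(w)=\frac{w+1}{\alpha}-1\ \ \text{(selling)},\qquad \ell_\alpha(w)=\theta-\alpha(\theta-w)\ \ \text{(buying)}.$$

If $w\cdot y\ge\sum_e o_e\ell_\alpha(w_e)$ for some $\alpha\ge1$, then the objective of $y$ is within a factor $\alpha$ of that of $o$. When $|o|=K$, the converse also holds.

### 2.2 Worst-case optimized algorithms

Fix a robustness target $\gamma\in(1,\theta)$; for $\gamma\ge\theta$ one can simply follow the prediction. Write $\ell_\gamma(w)=\sigma(w-u)$, where

$$(\sigma,u)=(1/\gamma,\ \gamma-1)\ \ \text{(selling)},\qquad (\sigma,u)=(\gamma,\ \theta-\theta/\gamma)\ \ \text{(buying)}.$$

In both cases $0<u<W$. Define

$$h(w)=\ell_\gamma(w)^+,\qquad H=h(W),\qquad a(x)=u+\frac x\sigma,\qquad Y=\int_0^H\frac{dx}{a(x)}=\sigma\ln\frac Wu .$$

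Thus $a$ is the inverse of $\ell_\gamma$. The ratio $\gamma$ is achievable in one-way trading exactly when $Y\le1$ [2, 3].

For $k$ whole units, let

$$q=1+\frac1{\sigma k},\qquad z_i=uq^i,\qquad Z_i=\frac1k\sum_{l=0}^{i-1}z_l=\sigma(z_i-u).$$

The ratio $\gamma$ is deterministically achievable exactly when $z_k\ge W$ [3].

### 2.3 Learning-augmented algorithms

**Prediction model.** Each offer comes with a recommended quantity $\hat y_e$, where $\hat y\in Q$. An algorithm is *$\gamma$-robust* if it is within a factor $\gamma$ of the optimum for all advice. It is *$\eta$-consistent* if it is within a factor $\eta$ of the advice. Randomized algorithms are evaluated in expectation on inputs fixed in advance.

For $k$-search, [1] predicts the best price $P$ and requires consistency only when $P$ is correct. This is a special case: recommend all $k$ units at the first price at least as good as $P$. Our lower bounds and Section 3.2 use the model of [1].

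**Known trade-offs.** Define $\eta_k$ and $\eta_\infty$ by

$$\ell_{\eta_k}(W)=\frac1k\sum_{i=0}^{k-1}\min\{z_i,W\},\qquad \ell_{\eta_\infty}(W)=\int_0^1\min\{ue^{t/\sigma},W\}\,dt=H+(1-Y)W. \tag{1}$$

Summing the geometric series shows that $\eta_k$ is the optimal consistency of [1], denoted there by $\Gamma(\gamma)$ for selling and $\Lambda(\gamma)$ for buying. The value $\eta_\infty$ is the optimal consistency of one-way trading [7, 8]. Since $q^{\lfloor kt\rfloor}<e^{t/\sigma}$ for $t>0$, the condition $z_k\ge W$ implies $Y<1$ and $1<\eta_\infty<\eta_k\le\gamma$.

**Baseline algorithm.** A natural baseline draws $x\in(0,H]$ with density $1/a(x)$ and greedily accepts gains of at least $a(x)$. With the remaining probability $1-Y$, it follows the advice. This earns $h(w)+(1-Y)w$ per advised unit of gain $w$. The value matches $\ell_{\eta_\infty}(w)$ at $w=W$, but falls short on $[u,W)$ when $Y<1$. The thresholds must therefore respond to the advice.

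## 3 Pointwise-optimal Algorithms with Predictions

### 3.1 Learning-augmented algorithms for general constraints

Assume $Y\le1$. For $w\in[0,W]$ and $f\ge0$, define

$$J(w,f)=\int_0^{\min\{f,H\}}\Big(1-\frac{w}{a(x)}\Big)^+dx+(f-H)^+,\qquad F(w)=\max\{f:J(w,f)\le(1-Y)w\}.$$

The function $J(w,\cdot)$ is continuous, nondecreasing and unbounded, and it vanishes at $h(w)$. Hence

$$F(w)\ge h(w),\qquad J(w,F(w))=(1-Y)w. \tag{2}$$

We show that $F(w)$ is exactly the gain that a $\gamma$-robust algorithm can guarantee on an advised unit of gain $w$.

#### 3.1.1 Lower bound

**Theorem 3.1.** *In $k$-search, fix a predicted best gain $\hat w$. No $\gamma$-robust algorithm, even a randomized or fractional one, can guarantee an expected gain per unit above $F(\hat w)$ on all instances where the prediction is correct.*

*Proof.* The case $\hat w=0$ is trivial. Otherwise we use the rising sequences of [2, 7]. Take a grid $0=v_0<v_1<\dots<v_N=W$ of mesh $\epsilon$ that contains $\hat w$. Instance $I_l$ has gains $v_1,\dots,v_l$, followed by zeros up to length $N+1$. All instances carry the same prediction.

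Let $g(v)$ be the expected gain on $I_N$ from trades at gains at most $v$, divided by $k$. The gain per unit on $I_l$ is $g(v_l)$, so robustness gives $g(v_l)\ge h(v_l)$. Extend $h$ by $h(v)=H$ for $v>W$. Since $g$ is nonnegative and nondecreasing,

$$g(v)\ge h(v)+(g(\hat w)-h(v))^+\,\mathbf 1[v\ge\hat w]-\sigma\epsilon\,\mathbf 1[v\ge u].$$

A unit traded at gain $v'>0$ contributes $\frac1k\int_{v'}^\infty v'v^{-2}dv=\frac1k$ to $\int_0^\infty g(v)v^{-2}dv$. This integral is therefore at most $1$. Fubini's theorem gives

$$\int_0^\infty \frac{h(v)}{v^2}\,dv=Y,\qquad \int_{\hat w}^\infty\frac{(f-h(v))^+}{v^2}\,dv=\frac{J(\hat w,f)}{\hat w}.$$

Thus $J(\hat w,g(\hat w))\le\hat w(1-Y+\sigma\epsilon/u)$. Letting $\epsilon\to0$ yields $\limsup g(\hat w)\le F(\hat w)$. ∎

The same calculation shows that $Y\le1$ is necessary for $\gamma$-robustness.

#### 3.1.2 Pareto-optimal algorithm

**Algorithm 1.** With probability $1-Y$, follow the advice. Spread the remaining probability over levels $x\in(0,H]$ with density $1/a(x)$. At level $x$, run Greedy with caps

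$$c_e(x)=\begin{cases}\infty,& x\le h(w_e),\\ \hat y_e,& h(w_e)<x\le F(w_e),\\ 0,& x>F(w_e).\end{cases}$$

The middle case accepts advised offers below the threshold $a(x)$. The definition of $F$ ensures that the branch following the advice pays for the resulting loss.

For an integral polymatroid and integral advice, all trades are integral. For divisible goods, we can deterministically trade the expectation of $y$, which lies in $Q$ by convexity. The first $e$ offers have at most $2e+1$ cap patterns, so this expectation is a finite weighted sum of greedy runs.

**Theorem 3.2.** *Let $Q$ satisfy (G) and let $Y\le1$. For all advice $\hat y\in Q$ and every $o\in Q$, Algorithm 1 satisfies*

$$\mathbb E[w\cdot y]\ \ge\ \sum_e\Big[\min\{o_e,\hat y_e\}\,F(w_e)+(o_e-\hat y_e)^+\,h(w_e)\Big]. \tag{3}$$

*It is $\gamma$-robust and $\eta_\infty$-consistent, and this pair is Pareto-optimal. No value of $F$ in (3) can be increased, even for a single budget.*

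The proof uses one inequality, which we prove in Appendix A.1.

**Proposition 3.3.** *We have $F\ge\ell_{\eta_\infty}$ on $[0,W]$, with equality at $W$. If $Y<1$, the inequality is strict on $[0,W)$.*

*Proof of Theorem 3.2.* Put $m_e=\min\{o_e,\hat y_e\}$, $F_e=F(w_e)$ and $h_e=h(w_e)$. Let $y^x$ be the output at level $x$. An offer with $x\le h_e$ has $w_e\ge a(x)$. Any other offer is used only if $x\le F_e$, and then only up to $\hat y_e$. Therefore

$$\frac{w\cdot y^x}{a(x)}\ge|y^x|-\sum_e\hat y_e\,\mathbf 1[x\le F_e]\Big(1-\frac{w_e}{a(x)}\Big)^+ .$$

Applying (G) to the coordinatewise minimum of $o$ and $c(x)$ gives

$$|y^x|\ge\sum_e\Big[m_e\mathbf 1[x\le F_e]+(o_e-m_e)\mathbf 1[x\le h_e]\Big].$$

Integrate over $x\in(0,H]$ and use (2):

$$\int_0^H\frac{w\cdot y^x}{a(x)}\,dx\ge\sum_e\Big[m_e\min\{F_e,H\}+(o_e-m_e)h_e\Big]-\sum_e\hat y_e\Big[(1-Y)w_e-(F_e-H)^+\Big].$$

Following the advice adds $(1-Y)\,w\cdot\hat y$ to the expectation. Since $\hat y_e\ge m_e$ and $\min\{F_e,H\}+(F_e-H)^+=F_e$, we obtain (3).

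Taking $o$ optimal and using $F\ge h\ge\ell_\gamma$ gives robustness. Taking $o=\hat y$ and using Proposition 3.3 gives consistency. Theorem 3.1 shows that $F$ cannot be increased. At $\hat w=W$, it shows that $\eta_\infty$ cannot be decreased. ∎

Inequality (3) also covers partly correct advice. Let $o$ be optimal, and let $\mathrm{err}=\sum_ep_e(o_e-\hat y_e)^+$ be the value of the optimal trades that the advice misses. Then

$$\mathbb E[\mathrm{ALG}]\ge\frac{\mathrm{OPT}-\mathrm{err}}{\eta_\infty}+\frac{\mathrm{err}}{\gamma}\ \ \text{(selling)},\qquad \mathbb E[\mathrm{ALG}]\le\eta_\infty(\mathrm{OPT}-\mathrm{err})+\gamma\,\mathrm{err}\ \ \text{(buying)}.$$

### 3.2 Deterministic algorithms for $k$-max and $k$-min

We now return to the exact setting of [1] and assume $z_k\ge W$. For $w\in[0,W]$, let $j$ be the number of indices $0\le i<k$ with $z_i<w$, so that $w\le z_j$. Put

$$b(i)=\Big(z_j+\frac{iw}{\sigma k}\Big)q^{k-j-i},\qquad 0\le i\le k-j.$$

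Let $m$ be the largest $i$ with $b(i)\ge W$. It exists because $b(0)=z_k$. Define

$$F_k(w)=Z_j+\frac{mw}{k}.$$

#### 3.2.1 Lower bound

**Theorem 3.4.** *Fix a predicted best gain $\hat w$. No deterministic $\gamma$-robust algorithm for $k$ whole units can guarantee a gain per unit above $F_k(\hat w)$ on all instances where the prediction is correct.*

*Proof.* Use the instances from Theorem 3.1. We may assume that all remaining units are traded when gain $W$ appears. Let $\phi_1\le\dots\le\phi_k$ be the gains of the units on $I_N$, and let $g_i=\frac1k\sum_{l\le i}\phi_l$. Robustness on the instance that stops just before $\phi_{i+1}$ gives $\phi_{i+1}\le a(g_i)+\epsilon$. Robustness on $I_N$ gives $a(g_k)\ge W$.

Let $\epsilon\to0$ along a subsequence on which $\phi$ converges and the number $n$ of units traded at gains at most $\hat w$ is constant. In the limit $a(g_{i+1})\le q\,a(g_i)$, so $g_i\le Z_i$. The gain per unit on the correctly predicted instance tends to $g_n$.

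Take $j$, $b$ and $m$ for $w=\hat w$. If $n\le j$, then $g_n\le Z_j$. Otherwise $g_n\le Z_j+(n-j)\hat w/k$, and

$$W\le a(g_k)\le q^{k-n}a(g_n)\le b(n-j),$$

so $n-j\le m$. In both cases $g_n\le F_k(\hat w)$. ∎

#### 3.2.2 Pointwise-optimal algorithm

Like the thresholds of [1, 7], ours have a flat part at the prediction. We make it as long as robustness allows.

**Algorithm 2.** Compute $j$ and $m$ for the predicted gain $\hat w$. Trade unit $i$ at the first gain of at least

$$\phi_i=\begin{cases}z_{i-1},& i\le j,\\ \hat w,& j<i\le j+m,\\ \big(z_j+\frac{m\hat w}{\sigma k}\big)q^{\,i-j-m-1},& i>j+m.\end{cases}$$

**Theorem 3.5.** *Algorithm 2 is $\gamma$-robust. When the prediction is correct, its gain per unit is at least $F_k(\hat w)$, which is optimal for every $\hat w$. The resulting consistency equals $\eta_k$ at $\hat w=W$ and is strictly below $\eta_k$ at every $\hat w<W$.*

The comparison with $\eta_k$ is the following proposition, which we prove in Appendix A.2.

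**Proposition 3.6.** *We have $F_k(W)=\ell_{\eta_k}(W)$, and $F_k(w)>\ell_{\eta_k}(w)$ for $w<W$.*

*Proof of Theorem 3.5.* Let $g_i=\frac1k\sum_{l\le i}\phi_l$. The thresholds are nondecreasing. They satisfy $\phi_{i+1}\le a(g_i)$, with equality outside the flat part, and $a(g_k)=b(m)\ge W$.

Suppose that exactly $i$ thresholds are reached. Then the best gain $V$ is at most $a(g_i)$, so the gain per unit is at least $g_i\ge\ell_\gamma(V)$. If $V=\hat w$, at least $j+m$ thresholds are reached, and $g_{j+m}=F_k(\hat w)$. Theorem 3.4 and Proposition 3.6 give the remaining claims. ∎

## 4 Online Search with Inventory Dynamics

### 4.1 Problem statement

In each slot $t\le T$, a demand $d_t\ge0$ arrives together with finitely many offers. Each offer has a price in $[1,\theta]$ and a size, and the sizes in slot $t$ total at least $d_t$. Write $y[t,t']$ and $d[t,t']$ for totals over slots $t,\dots,t'$, and put $D=d[1,T]$.

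A *schedule* $y$ respects the sizes and keeps the inventory $s_t=y[1,t]-d[1,t]$ in $[0,B]$. Its cost is $p\cdot y$, and OPT is the least cost of a schedule. The problem OSID of [1] is the case of one unlimited offer per slot.

The guarantees in [1] allow an additive term $\theta s_T$ for leftover stock. We use the same accounting in both our upper and lower bounds: ALG denotes the algorithm's cost minus $\theta s_T$.

Our prediction model differs from theirs. In [1], one predicts minimum prices over periods determined by the algorithm's own inventory. We use decision advice, whose accuracy does not depend on the algorithm.

### 4.2 Learning-augmented algorithm for OSID

Let $Q$ consist of the vectors $y\ge0$ that respect the sizes and satisfy

$$y[t,t']\le B+d[t,t']\qquad\text{for all }t\le t'. \tag{4}$$

Every schedule lies in $Q$. For a vector supported on slots up to $t$, the constraints ending after $t$ are redundant, so $Q$ is known online.

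**Lemma 4.1.** *The set $Q$ satisfies (G), and Greedy is integral for integral data and caps. Any $y\in Q$ can be completed online to a schedule with $\mathrm{ALG}\le\theta D-w\cdot y$.*

*Proof.* Integrality is immediate from (4). Let $y=\mathrm{Greedy}(c)$, and let $o\in Q$ with $o\le c$. We show $y[1,t]\ge o[1,t]$ by induction on $t$.

If every offer in slot $t$ is taken up to its cap or size, then $y[t,t]\ge o[t,t]$, and we add the hypothesis for $t-1$. Otherwise (4) is tight on some interval $[t_0,t]$. Then $y[t_0,t]\ge o[t_0,t]$, and we add the hypothesis for $t_0-1$.

To complete $y\in Q$, buy any shortfall from the unused offers of the current slot. The inventory becomes

$$s_t=(s_{t-1}+y[t,t]-d_t)^+=\max_{t_0\le t}\big(y[t_0,t]-d[t_0,t]\big)^+\le B.$$

The added purchases total $D+s_T-|y|$ and cost at most $\theta$ per unit. Hence $\mathrm{ALG}\le p\cdot y+\theta(D-|y|)=\theta D-w\cdot y$. ∎

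**Theorem 4.2.** *Let $Y\le1$. Run Algorithm 1 on $Q$ and buy shortfalls as they occur. For all demands, all advice $\hat y\in Q$ and every schedule $o$,*

$$\mathbb E[\mathrm{ALG}]\le\sum_ep_e\Big[\eta_\infty\min\{o_e,\hat y_e\}+\gamma\,(o_e-\hat y_e)^+\Big]. \tag{5}$$

*The algorithm is thus $\eta_\infty$-consistent and $\gamma$-robust. This is Pareto-optimal for every $B>0$, including among randomized algorithms.*

*Proof.* Let $R$ be the right side of (5). Theorem 3.2 and Proposition 3.3 give $\mathbb E[w\cdot y]\ge\theta|o|-R\ge\theta D-R$. Lemma 4.1 now gives (5).

For the lower bound, present the instances of Theorem 3.1 with zero demand, followed by demand $B$ at price $\theta$. Every algorithm has $\mathrm{ALG}=\theta B-w\cdot y$, where $y$ denotes its purchases before the demand and $|y|\le B$. This is a single search with budget $B$, so Theorem 3.1 applies. ∎

For selling, read $d_t$ as supply and replace $B$ by $0$ in (4) when $t=1$. The proof of (G) is unchanged. Selling any overflow and the final stock gives revenue at least $D+w\cdot y$. The selling trade-off therefore holds with no additive term.

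For whole units, randomization can be removed at a loss that vanishes as $B$ grows.

**Theorem 4.3.** *Let $Y\le 1$, and let $B\ge1$, the demands and the sizes be integers. Put*

$$\kappa=\frac{\theta-1}{\theta-\theta/\eta_\infty},\qquad \varepsilon=\frac{1+\ln\kappa}{\lfloor\sqrt B\rfloor}.$$

*There is a deterministic algorithm that buys whole units and is $(\eta_\infty+\theta\varepsilon)$-consistent and $(\gamma+\theta\varepsilon)$-robust.*

*Proof.* Set the advice to zero on offers with $w_e\le W/\kappa$. These offers have $\ell_\gamma(w_e)\le\ell_{\eta_\infty}(w_e)\le0$. The fractional output $y$ of Algorithm 1 therefore vanishes on them, and it still satisfies $w\cdot y\ge\theta D-R$.

Let $M=\lfloor\sqrt B\rfloor$, and split $(W/\kappa,W]$ into $M$ geometric classes of gains. In each class, keep the cumulative integer purchase $y'$ equal to the ceiling of $(1-M/B)$ times the cumulative purchase of $y$. Then $y'_e\le\lceil y_e\rceil$, so the sizes are respected. Also,

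$$y'[t,t']\le(1-M/B)\,(B+d[t,t'])+M\le B+d[t,t'].$$

Thus $y'\in Q$. Comparing class by class gives

$$w\cdot y'\ge(1-M/B)\,\kappa^{-1/M}\,w\cdot y\ge(1-\varepsilon)^+\,w\cdot y.$$

By Lemma 4.1, $\mathrm{ALG}\le R+\theta\varepsilon D$. Finally, $D\le p\cdot o$ for every schedule $o$. ∎

Theorem 4.2 of [1] gives the pair $(\eta_{\bar k},\gamma)$, where $\bar k$ is the smallest nonzero demand. For any such pair, $Y<1$ and $\eta_\infty<\eta_{\bar k}$. Running Theorem 4.3 with a slightly smaller $\gamma$ therefore improves both ratios once $B$ is large.

The improvement in robustness needs no advice, so it does not depend on the prediction model. With unit demands and $\theta=10$, the smallest robustness offered in [1] is $\sqrt{10}\approx3.16$, while ours tends to $2.55$. The optimality statement in [1] should thus be read as a worst case over capacities.

### 4.3 Inventory-cost-aware algorithms

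Consider the continuous model of [1, Section 4.3], with prices in $[p_{\min},p_{\max}]$. Buying $x_t$ in slot $t$ costs $p_tx_t+\delta|x_t-d_t|$, where $\delta\ge0$. The inventory changes by

$$\rho_c(x_t-d_t)^+-(d_t-x_t)^+/\rho_d,\qquad \rho_c,\rho_d\in(0,1].$$

We also allow fixed positive limits on charging and discharging per slot. Define

$$\pi(p)=\frac{p+\delta}{\rho_c\rho_d}+\delta,\qquad L=\pi(p_{\min}),\qquad U=p_{\max}.$$

Here $\pi(p)$ is the full cost of delivering one unit through storage when charging at price $p$.

We measure stock in deliverable units, so the capacity is $\rho_dB$. A leftover unit could save at most $U-\delta$, and we let ALG be the cost minus $(U-\delta)s_T$. Call a schedule *admissible* if it ends empty, never discharges when $p_t<L$, and never charges when $\pi(p_t)>U$.

**Theorem 4.4.** *Every optimal schedule is admissible. If $L\ge U$, it is optimal not to use the storage. If $L<U$, the Pareto-optimal trade-off with admissible advice is exactly the buying trade-off $(\eta_\infty,\gamma)$, $Y\le1$, with $\theta$ replaced by*

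$$\theta'=\frac{p_{\max}}{(p_{\min}+\delta)/(\rho_c\rho_d)+\delta}.$$

*A deterministic algorithm attains it.*

*Proof.* Split the stored energy into parcels in first-in, first-out order. Canceling a parcel preserves feasibility. It saves money if the parcel is never discharged. If the parcel is charged in slot $t$ and discharged in slot $t'$, canceling it changes the cost by $p_{t'}-\pi(p_t)$ per unit. Every parcel of an optimal schedule is therefore discharged, with $L\le\pi(p_t)\le p_{t'}\le U$. This proves the first two claims.

Now represent each slot by two offers:

- a direct offer of size $d_t$ at price $p_t$;
- a charging offer at price $\pi(p_t)\ge p_t$, whose size is the charging limit in deliverable units.

Total discharge equals total charge minus $s_T$. Hence a physical schedule, written as a vector $y$ that uses the direct offer first, costs exactly $p\cdot y-\delta s_T$. In particular, $\mathrm{ALG}=p\cdot y-Us_T$. Rearranging any vector to use the direct offer first can only lower its cost.

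Buy directly all demand in slots with $p_t<L$, and all demand above the discharging limit. Remove these amounts from the demands and the direct offers. Delete the charging offers priced above $U$. Every admissible schedule makes the same direct purchases and avoids the deleted offers. What remains is an instance of Section 4.1 with prices in $[L,U]$, and the fractional version of Theorem 4.2 gives the upper bound.

For the lower bound, use the instances from Theorem 4.2, choosing $p_t$ so that $\pi(p_t)$ follows the required prices in $[L,U]$. End with demand $\rho_dB$ at price $U$. Under rate limits, repeat each price long enough to allow a full charge, and spread the final demand over several slots. No offer in these final slots has positive gain. The identity $\mathrm{ALG}=p\cdot y-Us_T$ again reduces the problem to Theorem 3.1. ∎

## 5 Numerical Illustration

The table evaluates the guarantees for the selling example in [1, Figure 3], where $p_{\min}=5$, $p_{\max}=50$, $k=20$ and $\gamma=2.63$. Each entry is the guaranteed ratio when the prediction $P$ is correct. All rows have the same robustness.

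| Predicted maximum $P$ | 8 | 12 | 15 | 25 | 50 |
|---|---|---|---|---|---|
| Bound of [1] | 1.52 | 1.52 | 1.52 | 1.52 | 1.52 |
| Algorithm 2 (deterministic) | 1.26 | 1.26 | 1.17 | 1.12 | 1.52 |
| Algorithm 1 (randomized or divisible) | 1.23 | 1.20 | 1.12 | 1.10 | 1.44 |

## 6 Conclusion

With divisible goods or randomization, polymatroid and inventory constraints leave the optimal trade-off of a single search unchanged. Conversion losses and usage costs only change the effective price range. For $k$-search, we have also determined the optimal consistency at each prediction. The exact deterministic trade-off for whole units and a fixed inventory capacity remains open; Theorem 4.3 determines its limit as the capacity grows.

## Appendix A. Proofs on the Consistency Bounds

Put $r(w)=w-\ell_\gamma(w)=(1-\sigma)w+\sigma u$. This equals $(1-1/\gamma)(w+1)$ for selling and $(\gamma-1)(\theta-w)$ for buying, so it is positive on $[0,W]$. These formulas also show that each $\eta\in(1,\gamma]$ has a constant $\tau\in(0,1]$ with

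$$\ell_\eta(w)=w-\tau r(w).$$

We will also use the identity

$$v\,r(w)-w\,r(v)=\sigma u(v-w). \tag{6}$$

### A.1 Proof of Proposition 3.3

Let $\eta=\eta_\infty$. Since $J(W,f)=(f-H)^+$, we have $F(W)=H+(1-Y)W=\ell_\eta(W)$. If $Y=1$, then $\eta=\gamma$ and (2) finishes the proof.

Assume $Y<1$. Equation (1) gives

$$(1-\tau)r(W)=(1-Y)W,\qquad \tau r(W)=\sigma\Big(W\ln\frac Wu-W+u\Big)>\sigma\big(\sqrt W-\sqrt u\big)^2, \tag{7}$$

where the last step uses $\ln(W/u)>2-2\sqrt{u/W}$. Fix $w<W$ and put $f=\ell_\eta(w)$. When $f>0$, continuity of $J$ reduces the claim to $J(w,f)<(1-Y)w$.

**Case I: $f\le0$.** Since $J(w,f')\le f'$ for all $f'\ge0$, we have $F(w)\ge(1-Y)w$. This exceeds $f$ if $w>0$. If $w=0$, then $f=-\tau r(0)<0\le F(0)$.

**Case II: $0<f\le H$.** Here $w>0$. Let $A=a(f)$, so that $\sigma(A-w)=(1-\tau)r(w)>0$. The integrand of $J$ is nondecreasing in $x$, and hence

$$J(w,f)\le f\Big(1-\frac wA\Big)=(1-\tau)\,r(w)\,\frac{A-u}{A}.$$

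By (7), it suffices to show $W r(w)(A-u)<w\,r(W)A$. By (6), this is equivalent to $\sigma A(W-w)<Wr(w)$. Substituting $\sigma A=\sigma w+(1-\tau)r(w)$ turns it into

$$\sigma w(W-w)<r(w)\big(w+\tau(W-w)\big).$$

This last inequality follows from (6), the Cauchy–Schwarz inequality and (7):

$$\begin{aligned}W r(w)\big(w+\tau(W-w)\big)&=\big(\sigma u(W-w)+r(W)w\big)\big(w+\tau(W-w)\big)\\&\ge w(W-w)\Big(\sqrt{\sigma u}+\sqrt{\tau r(W)}\Big)^2\\&>\sigma W\,w(W-w).\end{aligned}$$

**Case III: $f>H$.** Choose $w_0\in(0,w)$ with $\ell_\eta(w_0)=H$. On $[w_0,W]$, the function

$$J(v,\ell_\eta(v))-(1-Y)v=\int_0^H\Big(1-\frac v{a(x)}\Big)^+dx+\ell_\eta(v)-H-(1-Y)v$$

is convex in $v$. It is negative at $w_0$ by Case II, and it is zero at $W$. Hence it is negative at $w$. ∎

### A.2 Proof of Proposition 3.6

Let $\eta=\eta_k$, and take $j$ and $m$ for the given $w$.

**Case I: $j+m=k$.** This case includes $w=W$, since then $z_j\ge W$. Here $F_k(w)=\frac1k\sum_{i<k}\min\{z_i,w\}$. The right side is a concave function of $w$. It exceeds $\ell_\eta$ at $0$, and it equals $\ell_\eta$ at $W$ by (1). It therefore exceeds $\ell_\eta$ on $[0,W)$.

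**Case II: $j+m<k$.** Put

$$n=k-j-m-1,\qquad \mu=\frac mk,\qquad \nu=1-\mu,\qquad Z'=Z_{k-m},\qquad \beta(v)=q^n\Big(z_j+\frac{(m+1)v}{\sigma k}\Big).$$

Maximality of $m$ gives $\beta(w)=b(m+1)<W$. Since $F_k(w)=Z_j+\mu w$, the claim is equivalent to

$$\tau>\frac{\nu w-Z_j}{r(w)}.$$

Let $\psi(v)=(\nu v-Z')/r(v)$. By (1), $\ell_\eta(W)\le Z'+\mu W$, so $\tau\ge\psi(W)$. The number $Z'/\nu$ is the average of $z_0,\dots,z_{j+n}$. It is therefore at most $z_{j+n}=\beta(0)<W$, and

$$\psi'(v)=\frac{\nu\, r(Z'/\nu)}{r(v)^2}>0\qquad\text{on }[0,W].$$

Consequently $\tau>\psi(\beta(w))$. It remains to show $\psi(\beta(w))\ge(\nu w-Z_j)/r(w)$. By (6), this is the inequality $E(w)\ge0$, where

$$E(v)=\nu\sigma u\,(\beta(v)-v)-Z'r(v)+Z_j\,r(\beta(v)).$$

The function $E$ is affine and $w\in[0,z_j]$, so it suffices to check the two endpoints. At $0$,

$$E(0)=\sigma u\,(\nu\beta(0)-Z')+Z_j\,r(\beta(0))\ge0.$$

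At $z_j$, put $\Delta=Z'-Z_j$ and $r_j=r(z_j)=z_j-Z_j$. Direct substitution gives

$$\sigma(\beta(z_j)-z_j)=\Delta+\mu q^nz_j,\qquad \nu\sigma u+(1-\sigma)Z_j=\sigma(r_j-\mu u).$$

Therefore

$$E(z_j)=(\Delta+\mu q^nz_j)(r_j-\mu u)-\Delta r_j=\mu\big[q^nz_j(r_j-\mu u)-u\Delta\big].$$

We have $\Delta=\frac1k\sum_{l=j}^{j+n}z_l\le(n+1)q^nz_j/k$. Also $r_j\ge z_j(1-j/k)\ge u(1-j/k)$, so $r_j-\mu u\ge u(n+1)/k$. Hence $E(z_j)\ge0$. ∎
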